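\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\opt}{opt}
\newcommand{\mA}{\mathbb A}
\newcommand{\mB}{\mathbb B}
\newcommand{\mC}{\mathbb C}
\newcommand{\mL}{\mathbb L}
\newcommand{\mZ}{\mathbb Z}
\newcommand{\scrC}{\mathscr C}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Robust Satisfiability for Reducts of Unary Structures]{A Robust Satisfiability Dichotomy for First-Order Reducts of Unary Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An algorithm for a constraint satisfaction problem is robust if it satisfies almost all constraints of every almost satisfiable instance. Bodirsky and Mottet reduced the CSPs of first-order reducts of unary structures to finite-domain CSPs, but their reduction does not preserve the distance from satisfiability. We prove that the Barto--Kozik characterisation of robust satisfiability nevertheless holds for all such reducts with a finite signature. If the reduct has bounded width, then a randomised polynomial-time algorithm violates an expected $O(1/\log(1/\eps))$ fraction of the constraints of any $(1-\eps)$-satisfiable instance. Otherwise there is no robust algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proof also shows that bounded width implies relational width $(2,3)$ in this class, which answers a question of Mottet, Nagy, Pinsker, and Wrona. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the characterisation fails for a reduct of the random graph, and for some structure definable on tuples over any given unstable $\omega$-categorical structure.
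\end{abstract}

\maketitle

\section{Introduction}

Instances of constraint satisfaction problems (CSPs) often fail to have a solution only because a few of their constraints are wrong. Zwick~\cite{Zwick} initiated the study of algorithms that cope with this situation. For finite domains we know exactly when such algorithms exist. Barto and Kozik~\cite{BK16} found one for every CSP of \emph{bounded width}, that is, every CSP that is solved by local consistency checking. For all other finite-domain CSPs the task is NP-hard~\cite{DK,Hastad}. This had been conjectured by Guruswami and Zhou~\cite{GZ}.

Much of the theory of \emph{exact} satisfiability has been carried over to infinite domains. Bodirsky and Mottet~\cite{BM} gave a general reduction from CSPs of reducts of finitely bounded homogeneous structures to finite-domain CSPs. They used it to lift tractability conditions, including the one for bounded width, and to prove a P/NP-complete dichotomy for the first-order reducts of unary structures. Mottet, Nagy, Pinsker, and Wrona~\cite{MNPW} later determined which of these reducts have bounded width. We ask whether the tolerance of errors can be lifted, too. This question does not seem to have been considered.

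Let $\mA$ be a structure with a finite relational signature. We study the following problem.

\smallskip
\noindent{\bf Input.} A non-empty list $I$ of constraints $R(x_1,\dots,x_k)$, where $R$ is a relation symbol of $\mA$. Repetitions are allowed.\\
{\bf Task.} Assign elements of $\mA$ to the variables so that few constraints are violated.
\smallskip

Write $\opt(I)$ for the largest fraction of the constraints that can be satisfied simultaneously. A \emph{robust algorithm with loss $f$} is a randomised polynomial-time algorithm that violates an expected fraction of at most $f(\eps)$ whenever $\opt(I)\geq 1-\eps$, where $f(\eps)\to0$ as $\eps\to0$. We say that $\Csp(\mA)$ has a \emph{hard gap} if there is a $\delta>0$ such that, for every $\eps\in(0,\delta)$, it is NP-hard to distinguish $\opt(I)\geq1-\eps$ from $\opt(I)\leq1-\delta$. A hard gap rules out robust algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

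A \emph{reduct of a unary structure} is a structure whose relations are first-order definable in some $(A;U_1,\dots,U_n)$ with $U_i\subseteq A$. All finite structures are of this form. So is $(\mathbb N;=,\neq)$, where the problem above is correlation clustering and a robust algorithm is known~\cite{CGW}. In general, a constraint may make equalities depend on other equalities and on membership in the sets $U_i$. An algorithm describes an assignment by saying which variables are equal and which lie in each $U_i$.

Our main result is the following dichotomy.

\begin{thm}\label{thm:main}
Let $\mA$ be a finite-signature first-order reduct of a unary structure. If $\mA$ has bounded width, then $\Csp(\mA)$ has a robust algorithm with loss $O(1/\log(1/\eps))$. Otherwise, $\Csp(\mA)$ has a hard gap.
\end{thm}

Under the Unique Games Conjecture, this loss is best possible already for Horn satisfiability~\cite{GZ}. The finite-domain bounds in~\cite{BK16} and~\cite{Brady} carry additional factors of $\log\log(1/\eps)$ and $\log\log\log(1/\eps)$, respectively. Their absence here comes from summing a geometric series and is incidental to the passage to infinite domains.

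The reduction of~\cite{BM} does not yield Theorem~\ref{thm:main}. It introduces a variable for the type of every short tuple of variables, and the original constraints get lost among these tuples. Consider an instance of $\Csp(\mathbb N;=,\neq)$ whose constraints sit on distinct edges of a bounded-degree graph. Give a pair the type $=$ if it carries an equality constraint, and the type $\neq$ otherwise. Only linearly many triples violate transitivity. Hence the finite-domain instance is almost satisfiable, however far the original one is from having a solution.

We therefore work with the types of single variables, and fix the equalities by a separate argument. This also has a consequence for exact satisfiability. Finite structures of bounded width have relational width $(2,3)$~\cite{Barto}. For reducts of unary structures, the bound $(4,6)$ was proved in~\cite{MNPW}, and it was left open whether this is tight~\cite[Example~1.4]{MNPW}. It is not.

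\begin{thm}\label{thm:width}
A finite-signature first-order reduct of a unary structure that has bounded width has relational width $(2,3)$.
\end{thm}

The tractability conditions of~\cite{BM} hold over all finitely bounded homogeneous structures, and one might expect the same generality here. Our last result shows that stability, in the model-theoretic sense, is needed.

\begin{thm}\label{thm:unstable}
Assume the Small-Set Expansion Hypothesis.
\begin{enumerate}
\item Let $E$ and $N$ be the edge and the non-edge relation of the random graph on $V$. Then $(V;=,E,N)$ has bounded width, and its CSP has a hard gap.
\item For every unstable $\omega$-categorical structure $\mB$ there is a finite-signature structure on a power $B^d$, with relations first-order definable in $\mB$, that has bounded width and whose CSP has a hard gap.
\end{enumerate}
\end{thm}

The strategy for Theorems~\ref{thm:main} and~\ref{thm:width} is as follows. We first strengthen the bounded width theorem of Barto and Kozik, by showing that a consistent finite instance has a solution that is in a certain sense generic (Section~\ref{sect:networks}). Over a unary structure, a generic solution only asks for equalities that were forced from the start. This gives a criterion for satisfiability (Section~\ref{sect:coherent}). The criterion is met by $(2,3)$-minimal instances, and by the constraints that survive the rounding of a semidefinite program (Section~\ref{sect:unary}). Theorem~\ref{thm:unstable} is proved in Section~\ref{sect:unstable}.

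\section{Notation}\label{sect:notation}

We write $[n]$ for $\{1,\dots,n\}$. All structures are at most countable. We follow~\cite{BM} for polymorphisms, clones, weak near-unanimity (WNU) operations, and model-complete cores.

For the definition of width, a constraint $c$ consists of a set $S_c$ of variables, its \emph{scope}, and a subset of $A^{S_c}$. An instance is \emph{$(k,l)$-minimal} if every set of at most $l$ variables lies in some scope, and any two constraints have the same projection to each set of at most $k$ common variables. The structure $\mA$ has \emph{relational width $(k,l)$} if every $(k,l)$-minimal instance with non-empty constraints that are primitive positive (pp) definable in $\mA$ has a solution. It has \emph{bounded width} if this holds for some $k,l$. For $\omega$-categorical $\mA$ with a finite signature, this is equivalent to the unsatisfiable instances being recognised by a Datalog program~\cite[Theorem~2.3]{MNPW}.

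A partition $\{U_1,\dots,U_n\}$ of $A$ is \emph{stabilised} if each block is infinite or a singleton. Let $G=\Aut(A;U_1,\dots,U_n)$. The $G$-orbit of a tuple is determined by the blocks of its entries and the equalities between them. An operation $f$ is \emph{canonical} if, for tuples $s_1,\dots,s_m$ of equal length, the orbit of $f(s_1,\dots,s_m)$ only depends on the orbits of $s_1,\dots,s_m$.

\begin{defi}
A clone $\scrC$ on $A$ is \emph{good} for a stabilised partition if
\begin{itemize}
\item it contains $G$ and all its operations are canonical,
\item its unary operations are injective and preserve each block, and
\item for every $k\geq3$ it contains a $k$-ary WNU modulo unary operations of $\scrC$.
\end{itemize}
\end{defi}

For each finite set $S$, a good clone turns the set $A^S/G$ of orbits into a finite algebra. This algebra is idempotent by the second item, and the operations from the third item act on it as WNUs.

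We say that $\mA$ \emph{pp-constructs} a structure if the latter is homomorphically equivalent to a structure on a power $A^d$ whose relations are pp-definable in $\mA$. For a prime $p$, let $\mL_p$ be the structure on $\mZ_p$ with the relations $L_b=\{(x,y,z)\mid x+y-z=b\}$ for $b\in\mZ_p$. The next statement collects known results.

\begin{thm}\label{thm:known}
Let $\mA$ be a finite-signature reduct of a unary structure, and let $\mA'$ be its model-complete core. Then one of the following holds.
\begin{enumerate}
\item $\Pol(\mA')$ contains a clone that is good for some stabilised partition.
\item $\mA$ does not have bounded width, and pp-constructs $\mL_p$ for some prime $p$.
\end{enumerate}
\end{thm}
\begin{proof}
By~\cite[Lemma~6.7 and Proposition~6.8]{BM}, some expansion $\mC$ of $\mA'$ by finitely many constants is a reduct of a stabilised partition whose endomorphisms are exactly the block-preserving injections. In particular, $\mC$ is a model-complete core with automorphism group $G$. By~\cite[Theorem~5.1]{MNPW}, either its canonical polymorphisms include WNUs modulo endomorphisms of all arities at least three, or $\Pol(\mC)$ has a uniformly continuous minion homomorphism to an affine clone. The first alternative gives~(1).

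In the second alternative, $\mC$ pp-constructs $(\mZ_p;x+y+z=0,\,x+y+z=1)$ for some prime $p$, a property that excludes bounded width~\cite[Theorem~2.3]{MNPW}. This structure is a core, and with constants it pp-defines $\mL_p$. Item~(2) follows, because pp-constructions compose and cover both homomorphic equivalence and the addition of constants to model-complete cores~\cite{BOP}.
\end{proof}

\section{Generic Solutions of Finite Networks}\label{sect:networks}

A \emph{network} $P$ consists of
\begin{itemize}
\item a finite bipartite graph, whose two kinds of vertices are called \emph{variables} and \emph{constraints},
\item a non-empty finite set $P_v$ for every vertex $v$, and
\item a surjection $\pi_{cx}\colon P_c\to P_x$ for every edge between a constraint $c$ and a variable $x$.
\end{itemize}
A \emph{solution} is a family of elements $s_v\in P_v$ with $\pi_{cx}(s_c)=s_x$ for all edges. A \emph{subnetwork} is a family of non-empty sets $P'_v\subseteq P_v$ with $\pi_{cx}(P'_c)=P'_x$ for all edges.

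Walks in the graph may repeat vertices and edges, and may have length zero. We write $p+q$ for concatenation, $-p$ for reversal, and $kp$ for $k$-fold repetition. A \emph{realisation} of a walk $p=(v_0,\dots,v_l)$ is a sequence of elements $a_j\in P_{v_j}$ in which consecutive entries are related by the surjection on the corresponding edge. Every element of $P_{v_j}$ occurs at position $j$ of some realisation. Let $P[p]$ be the set of pairs $(a_0,a_l)$ that arise from realisations, and let $B+p$ be the image of a set $B\subseteq P_{v_0}$ under $P[p]$.

\begin{defi}
A network is \emph{Prague} if $B+p+q=B$ implies $B+p=B$, for all closed walks $p,q$ at a vertex $v$ and all $B\subseteq P_v$.
\end{defi}

This is condition (P3) for the weak Prague instances of~\cite{BK16}, imposed at constraints as well as at variables. A network is \emph{algebraic} if the $P_v$ are idempotent algebras in a common signature, the $\pi_{cx}$ are homomorphisms, and for each $k\geq3$ some $k$-ary term is a WNU in all $P_v$. The fibres of the maps $\pi_{cx}$ are then subalgebras.

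A subset $N$ of an algebra $F$ is \emph{projective} if every term $t$ has a coordinate $j$ such that $t(a_1,\dots,a_m)\in N$ for all $a_1,\dots,a_m\in F$ with $a_j\in N$. This notion goes back to the cube term blockers of~\cite{MMM}. The goal of this section is the following theorem.

\begin{thm}\label{thm:generic}
Every algebraic Prague network has a solution $s$ such that, for every edge $cx$, the element $s_c$ lies in every non-empty projective subset of the fibre $\pi_{cx}^{-1}(s_x)$.
\end{thm}

The existence of some solution is due to Barto and Kozik~\cite{BK14,BK16}, and the lemmas below adapt their argument. We give the proofs because the additional conclusion depends on the exact form of each step. Brady's stable solutions~\cite{Brady} are a refinement in a similar spirit.

\subsection{Closed Walks}

For a closed walk $r$ at $v$, the \emph{$r$-classes} are the weakly connected components of the digraph $P[r]$ on $P_v$.

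\begin{lem}\label{lem:classes}
Let $r$ be a closed walk in a Prague network. Then $K+r=K$ for every $r$-class $K$. Moreover, there is a $k\geq1$ such that $P[kr]$ is the equivalence relation whose classes are the $r$-classes.
\end{lem}
\begin{proof}
We first show that $B+r=B$ implies $B-r=B$. Follow $B$ along $r$. It suffices to show that each step is undone by the reverse step. For a step from a variable to a constraint, this holds by surjectivity. Consider a step $(c,x)$ applied to a set $B'$, and let $r'$ be the rotation of $r$ that begins with this step. The sets $B'$ and $B'+(c,x,c)$ have the same image under $\pi_{cx}$, so $B'+(c,x,c)+r'=B'+r'=B'$. The Prague property gives $B'+(c,x,c)=B'$, as required.

Choose $k\geq1$ with $P[2kr]=P[kr]$. For $a\in P_v$, the non-empty set $K=\{a\}+kr$ satisfies $K+kr=K$. Hence $K+r=K$ and $K-r=K$, so $K$ is a union of $r$-classes. It is contained in the class of $a$, and therefore equal to it.
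\end{proof}

The condition in the first item below is Kozik's consistency notion from~\cite{Kozik}.

\begin{lem}\label{lem:criteria}
Let $P$ be a network.
\begin{enumerate}
\item $P$ is Prague if and only if for all closed walks $p,q$ at a vertex $v$ there is a $k$ such that $P[k(p+q)+p]$ is reflexive.
\item Suppose that $\pi_{cx}^{-1}(B)=\pi_{cy}^{-1}(B')$ whenever $x,y$ are (possibly equal) neighbours of a constraint $c$, and $B\subseteq P_x$ and $B'\subseteq P_y$ satisfy $B+p=B'$ and $B'+q=B$ for some walks $p,q$. Then $P$ is Prague.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Let $P$ be Prague, and take $k$ from Lemma~\ref{lem:classes} for $r=p+q$. The $r$-class $K$ of $a$ satisfies $K+p+q=K$, so $a\in K=K+p=\{a\}+kr+p$. Conversely, assume the condition and let $B+p+q=B$. Then $B\subseteq B+k(p+q)+p=B+p$. The same argument for the set $B+p$ and the walks $q,p$ gives the other inclusion.

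(2) Let $B+p+q=B$, where $p,q$ are closed walks at $v$. We may assume that both have positive length. If $v$ is a variable, apply the hypothesis with $x=y=v$ and any neighbour $c$. If $v$ is a constraint, then $B+p$ and $B=B+p+q$ are the preimages of the sets reached just before the last steps of $p$ and of $q$. The hypothesis applies to these two sets.
\end{proof}

\subsection{Decompositions}

A non-empty subuniverse $B$ of an algebra is \emph{absorbing with respect to} a term $t$ if $t$ takes a value in $B$ whenever all but at most one of its arguments lie in $B$. Images and preimages under surjective homomorphisms preserve this property. An algebra is \emph{absorption-free} if it has no proper absorbing subuniverse. A product of two idempotent absorption-free algebras is absorption-free, since the projection and the non-empty sections of an absorbing subuniverse are absorbing.

We use two facts about the finite algebras in the variety generated by an algebraic network. First, their congruence lattices are meet-semidistributive~\cite{MM}: if $\alpha\wedge\beta=\alpha\wedge\gamma$, then $\alpha\wedge(\beta\vee\gamma)=\alpha\wedge\beta$. Second, the Absorption Theorem~\cite[Theorem~2.3]{BK12} states that a subdirect subalgebra $R$ of a product $F\times D$ of absorption-free algebras is the whole product if it is connected as a bipartite graph. Connectivity in $R$ induces a congruence on $D$, so we obtain the following.

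\smallskip
\noindent$(\dagger)$ \emph{If $F$ and $D$ are absorption-free and $D$ is simple, then a subdirect subalgebra of $F\times D$ is either $F\times D$ or the graph of a homomorphism $F\to D$.}

\begin{lem}[Pointed terms; see~\cite{BK14}]\label{lem:pointed}
Let $D$ be a finite, simple, absorption-free algebra in such a variety, with $|D|>1$. There are a term $t$ and $d_0,d_1,\dots,d_m\in D$ such that $t(a_1,\dots,a_m)=d_0$ whenever $a_l=d_l$ for all but at most one $l\in[m]$.
\end{lem}
\begin{proof}
We claim that a subalgebra $R$ of $D^k$, $k\geq2$, whose binary projections are all $D^2$ equals $D^k$. Take a counterexample with minimal $k$. Then $k\geq3$, and all projections to $k-1$ coordinates are onto. By $(\dagger)$, each coordinate is a function of the others. Fixing all but three coordinates, we get a subalgebra of $D^3$ that projects bijectively onto $D^2$ in all three ways. The kernels $\alpha,\beta,\gamma$ of its coordinate maps satisfy $\alpha\wedge\beta=\alpha\wedge\gamma=0$, $\beta\vee\gamma=1$, and $\alpha\neq0$. This contradicts meet-semidistributivity.

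Let $(d_1,\dots,d_m)$ list every element of $D$ three times. Let $Y$ be the set of tuples that differ from it in at most one place, and let $R\leq D^Y$ consist of the restrictions to $Y$ of the $m$-ary term operations. For distinct $u,u'\in Y$, the projection of $R$ to $u,u'$ contains all pairs $(u_l,u'_l)$. These include the diagonal and a pair outside the diagonal, so the projection is $D^2$ by $(\dagger)$. Thus $R=D^Y$, and $R$ contains a constant map.
\end{proof}

\begin{lem}\label{lem:decomposition}
Let $P$ be an algebraic Prague network in which some $P_v$ has more than one element. There are a non-empty set $W$ of vertices, an $m$-ary term $t$, and subnetworks $P^0,\dots,P^m$ consisting of subalgebras, such that the following hold.
\begin{itemize}
\item[(D1)] $P^l_v=P_v$ for all $l$ if $v\notin W$, and $P^0_v\neq P_v$ if $v\in W$.
\item[(D2)] If $x\in W$ is a variable and $c$ is a neighbour of $x$, then $P^0_c=\pi_{cx}^{-1}(P^0_x)$.
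\item[(D3)] If $a_1,\dots,a_m\in P_v$ and $a_l\in P^l_v$ for all but at most one $l$, then $t(a_1,\dots,a_m)\in P^0_v$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{Case 1: some $P_v$ has a proper absorbing subuniverse, with respect to a term $t$.} Consider the digraph of all pairs $(v,B)$ where $B$ is a proper subuniverse of $P_v$ that is absorbing with respect to $t$. Draw an arc from $(v,B)$ to $(w,B+(v,w))$ whenever $w$ is adjacent to $v$ and $B+(v,w)\neq P_w$. Take a strongly connected component without outgoing arcs, and let $W$ be the set of vertices that occur in it. As $P$ is Prague, each $v\in W$ occurs with a unique set $B_v$.

If $x\in W$ is a variable, then each neighbour $c$ lies in $W$ and $B_c=\pi_{cx}^{-1}(B_x)$, because this preimage is proper. If $c\in W$ has a neighbour $x\notin W$, then $\pi_{cx}(B_c)=P_x$. So we can take $P^l_v=B_v$ for all $v\in W$ and all $l$.

\emph{Case 2: all $P_v$ are absorption-free.} Let $D$ be a simple quotient, with more than one element, of one of the $P_v$. It is absorption-free. Consider the graph of all pairs $(v,\phi)$ where $\phi\colon P_v\to D$ is a surjective homomorphism, with edges between $(x,\phi)$ and $(c,\phi\circ\pi_{cx})$. Take a connected component, and let $W$ be the set of vertices that occur in it. A path from $(v,\phi)$ to $(v,\phi')$ gives a closed walk that carries $\phi^{-1}(d)$ to $\phi'^{-1}(d)$ for every $d\in D$, and whose reverse carries it back. As $P$ is Prague, each $v\in W$ occurs with a unique map $\phi_v$.

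If $x\in W$ is a variable, then each neighbour $c$ lies in $W$ and $\phi_c=\phi_x\circ\pi_{cx}$. If $c\in W$ has a neighbour $x\notin W$, then $\{(\pi_{cx}(a),\phi_c(a))\mid a\in P_c\}$ is not the graph of a homomorphism. By $(\dagger)$ it equals $P_x\times D$, so every set $\phi_c^{-1}(d)$ is mapped onto $P_x$. Take $t$ and $d_0,\dots,d_m$ from Lemma~\ref{lem:pointed}, and put $P^l_v=\phi_v^{-1}(d_l)$ for $v\in W$.
\end{proof}

\begin{lem}\label{lem:still-prague}
The subnetwork $P^0$ in Lemma~\ref{lem:decomposition} is Prague.
\end{lem}
\begin{proof}
Let $r$ be a closed walk at $v$, and let $a,b\in P^0_v$ lie in the same $r$-class $K$ of $P$. We claim that $(a,b)\in P^0[k'r]$ for some $k'\geq1$.

If $r$ stays inside $W$, then by (D2) a realisation in $P$ that starts in $P^0$ stays in $P^0$. The claim then follows from Lemma~\ref{lem:classes}.

Next suppose that $v\notin W$, so that $P^l_v=P_v$ for all $l$. Every element of $K$ has a $P^l[r]$-successor in $K$, so some $e_l\in K$ lies on a directed cycle of $P^l[r]$. Choose $k\geq 1$ such that $K^2\subseteq P[kr]$ and $(e_l,e_l)\in P^l[kr]$ for all $l\in[m]$. We transform $(a,\dots,a)$ into $(e_1,\dots,e_m)$ in $m$ rounds. In round $j$, every entry moves along a realisation of $kr$:
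\begin{itemize}
\item an entry $l<j$ moves from $e_l$ to $e_l$ within $P^l$;
\item entry $j$ moves to $e_j$ within $P$;
\item an entry $l>j$ moves in any way within $P^l$, and so ends in $K$.
\end{itemize}
By (D3), applying $t$ to these $m$ realisations gives a realisation in $P^0$. Hence $(a,e)\in P^0[mkr]$ for $e=t(e_1,\dots,e_m)$. The same argument for $b$ and $-r$ gives $(e,b)\in P^0[mkr]$.

Finally, suppose that $r=r_1+r_2$, where $r_1$ ends outside $W$. Choose $a',b'$ with $(a,a')\in P^0[r_1]$ and $(b',b)\in P^0[r_2]$. Since $(b,a)\in P[kr]$ for some $k$, we have $(b',a')\in P[(k+1)(r_2+r_1)]$. So $a'$ and $b'$ lie in the same $(r_2+r_1)$-class. By the previous case, $(a',b')\in P^0[k''(r_2+r_1)]$ for some $k''$. Then $(a,b)\in P^0[(k''+1)r]$, and the claim is proved.

Now let $B+p+q=B$ in $P^0$, and let $(a,b)\in P^0[p]$ with $a\in B$. The $(p+q)$-class $K$ of $a$ in $P$ satisfies $K+p=K$ in $P$, so it contains $b$. The claim gives $b\in B$. Thus $B+p\subseteq B$ in $P^0$. The same argument for $B+p$ and the walks $q,p$ gives the other inclusion.
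\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We use induction on $\sum_v|P_v|$. The statement is clear if all $P_v$ are singletons. Otherwise apply Lemma~\ref{lem:decomposition}, and let $s$ be the solution of $P^0$ given by Lemma~\ref{lem:still-prague} and the induction hypothesis.

Let $N$ be a non-empty projective subset of $F=\pi_{cx}^{-1}(s_x)$, the fibre taken in $P$. Then $N\cap P^0_c$ is a projective subset of the fibre $F\cap P^0_c$ in $P^0$, so it suffices to show that it is non-empty. If $x\in W$, then $F\subseteq P^0_c$ by (D2). If $x\notin W$, then every $P^l_c$ is mapped onto $P_x$ and therefore meets $F$. Let $j$ be the coordinate of $t$ given by the projectivity of $N$. Choose $a_j\in N$, and $a_l\in F\cap P^l_c$ for $l\neq j$. Then $t(a_1,\dots,a_m)$ lies in $N$, and it lies in $P^0_c$ by (D3).
\end{proof}

\section{Coherent Systems}\label{sect:coherent}

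Throughout this section, $\{U_1,\dots,U_n\}$ is a stabilised partition of $A$ with automorphism group $G$, and $\scrC$ is a good clone for it.

A \emph{system} $Z$ is a finite family of non-empty $G$-invariant relations $Z_c\subseteq A^{S_c}$ with finite scopes, such that $Z_x=\{s(x)\mid s\in Z_c\}$ is the same for all $c$ with $x\in S_c$. Join each $c$ to the variables in $S_c$. The sets of orbits $Z_v/G$, with the evaluation maps, form a network $Z/G$. We use realisations and the notation $Z[p]$ and $B+p$ for $Z$ itself, too. For $G$-invariant $B$, it does not matter whether $B+p$ is computed in $Z$ or in $Z/G$.

A solution of $Z/G$ selects a block for each variable and an orbit for each constraint. It need not come from an assignment, since the equalities in the selected orbits may together contradict a disequality. To control this, we keep track of the forced equalities. For an infinite block $U_i$, consider the equivalence relation
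\[T_i=\{(a,b)\in A^2\mid a=b\text{ or }a,b\notin U_i\}.\]
Variables $x,y\in S_c$ are \emph{$i$-tied in $Z_c$} if $(s(x),s(y))\in T_i$ for all $s\in Z_c$. Let $\sim_i$ be the equivalence relation on the variables that is generated by the $i$-ties of all constraints.

\begin{defi}
A system $Z$ is \emph{coherent} if
\begin{itemize}
\item[(C1)] the network $Z/G$ is Prague, and
\item[(C2)] if $U_i$ is infinite, $x,y\in S_c$, and $x\sim_i y$, then $x$ and $y$ are $i$-tied in $Z_c$.
\end{itemize}
\end{defi}

The \emph{closure} $\bar Z$ of $Z$ is given by $\bar Z_c=\{f(s_1,\dots,s_m)\mid f\in\scrC,\ s_1,\dots,s_m\in Z_c\}$. It is again a system.

\begin{thm}\label{thm:coherent}
If $Z$ is coherent, then there is an assignment $\alpha$ with $\alpha|_{S_c}\in\bar Z_c$ for all $c$.
\end{thm}

The relations $T_i$ need not be preserved by $\scrC$. Passing to the closure can therefore destroy ties, and it can bring in new blocks with their own pattern of ties. We first show that this does no harm.

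\begin{lem}\label{lem:closure}
The closure of a coherent system is coherent.
\end{lem}
\begin{proof}
Applying an operation from $\scrC$ to realisations of a walk in $Z/G$ gives a realisation in $\bar Z/G$. So the condition in Lemma~\ref{lem:criteria}(1) passes from $Z/G$ to $\bar Z/G$, which proves (C1).

For (C2), let $x,y\in S_c$, and let $p=(x_0,c_1,x_1,\dots,c_k,x_k)$ be a walk from $x$ to $y$ such that $x_{l-1},x_l$ are $i$-tied in $\bar Z_{c_l}$ for all $l$. The relation $Z[p-p]$ on $Z_x$ is reflexive, symmetric, and $G$-invariant. There are finitely many orbits of pairs, so $\theta=Z[e(p-p)]$ is an equivalence relation for some $e\geq1$. Put $q=e(p-p)+p$. We claim that
\begin{equation}\label{eq:zigzag}
(s(x),s(y))\in Z[q]\qquad\text{for all }s\in Z_c.
\end{equation}
This suffices. Applying $\scrC$ to realisations gives $(s(x),s(y))\in\bar Z[q]$ for all $s\in\bar Z_c$, and $\bar Z[q]\subseteq T_i$ because $q$ only follows $i$-ties of $\bar Z$.

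To prove~\eqref{eq:zigzag}, let $K$ be the $\theta$-class of $s(x)$. Then $K+p-p=K$, and we must show that $s(y)\in K+p$.

Suppose first that $K$ is $G$-invariant. Let $B=\{s'\in Z_c\mid s'(x)\in K\}$ and $p'=(c,x)+p+(y,c)$. Then $B+p'-p'=B$, so (C1) gives
\[B=B+p'=\{s'\in Z_c\mid s'(y)\in K+p\}.\]
Since $s\in B$, we are done.

Now suppose that $K$ is not $G$-invariant. If $K$ contained distinct elements $a,b$, then transpositions fixing $b$ would show that $K$ contains the whole block of $a$. Then $K$ would be a union of blocks. Hence $K=\{s(x)\}$, and $s(x)$ lies in an infinite block $U_j$. By invariance, every element of $U_j$ forms a $\theta$-class by itself.

Two realisations of $p$ that agree at some position have $\theta$-related first entries. A realisation that starts with $a\in U_j$ must therefore take the value $a$ at every variable. Indeed, if it took a value $b\neq a$, then applying a transposition $(a\;a')$ with $a'\in U_j\setminus\{a,b\}$ would give $(a,a')\in\theta$. Conversely, a realisation that takes a value $a\in U_j$ at some variable agrees there with one that starts with $a$, so it starts with $a$ itself. Every element of $Z_{c_l}$ occurs in a realisation of $p$, so $x_{l-1}$ and $x_l$ are $j$-tied in $Z_{c_l}$ for all $l$. Condition (C2) for $Z$ now gives $s(y)=s(x)\in K+p$.
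\end{proof}

The next lemma links equalities to projective subsets. It is a variant of~\cite[Proposition~6.4]{BM} in which the second tuple may leave the block.

\begin{lem}\label{lem:injective}
Let $f\in\scrC$ be $m$-ary, and let $U_i$ be infinite. There is a $j\in[m]$ such that $f(a)\neq f(b)$ for all $a\in U_i^m$ and $b\in A^m$ with $a_j\neq b_j$.
\end{lem}
\begin{proof}
Since $x\mapsto f(x,\dots,x)$ is injective, $f$ is not constant on $U_i^m$. So it separates two tuples in $U_i^m$ that differ in exactly one coordinate $j$. By canonicity, it separates all pairs of tuples in $U_i^m$ that differ exactly in coordinate $j$.

Suppose that $f(a)=f(b)$, with $a,b$ as in the statement. Obtain $a'$ from $a$ by replacing $a_j$ with an element of $U_i\setminus\{a_j,b_j\}$. For every $l$, the pairs $(a_l,b_l)$ and $(a'_l,b_l)$ lie in the same orbit. Hence $f(a')=f(b)=f(a)$, a contradiction.
\end{proof}

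\begin{proof}[Proof of Theorem~\ref{thm:coherent}]
By Lemma~\ref{lem:closure} we may assume that $Z=\bar Z$. Then $Z/G$ is an algebraic Prague network. Take a solution as in Theorem~\ref{thm:generic}. It consists of a block $U_{i(x)}$ for each variable $x$ and, for each constraint $c$, the orbit of some $s_c\in Z_c$ with $s_c(x)\in U_{i(x)}$ for all $x\in S_c$.

Choose values $\alpha(x)\in U_{i(x)}$ such that two variables $x,y$ with the same infinite block $U_i$ get the same value if and only if $x\sim_i y$. We show that $\alpha|_{S_c}$ lies in the orbit of $s_c$. The blocks agree, so we only have to compare equalities between variables $x,y\in S_c$ with the same infinite block $U_i$.

If $x\sim_i y$, then $s_c(x)=s_c(y)$ by (C2). Otherwise $x$ and $y$ are not $i$-tied in $Z_c$. After possibly exchanging them, the set
\[N=\{s\in Z_c\mid s(x)\in U_i,\ s(y)\neq s(x)\}/G\]
is non-empty. By Lemma~\ref{lem:injective}, it is a projective subset of the fibre of $\pi_{cx}$ over $U_i$. So it contains the orbit of $s_c$, and $s_c(x)\neq s_c(y)$.
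\end{proof}

\section{Reducts of Unary Structures}\label{sect:unary}

We now obtain coherent systems in two ways, from local consistency and from semidefinite programming.

\subsection{Relational Width}

\begin{prop}\label{prop:minimal}
Every $(2,3)$-minimal system is coherent.
\end{prop}
\begin{proof}
For variables $x,y$, possibly equal, the relation $Z_{xy}=\{(s(x),s(y))\mid s\in Z_c\}$ is the same for all $c$ with $x,y\in S_c$. We show by induction that $Z_{xy}\subseteq Z[p]$ for every walk $p$ from $x$ to $y$. This is clear for length zero. Let $p=p'+(z,c,y)$ and $(a,b)\in Z_{xy}$. Some scope contains $x,y,z$, so there is an $a'$ with $(a,a')\in Z_{xz}\subseteq Z[p']$ and $(a',b)\in Z_{zy}=Z[(z,c,y)]$.

If $p$ follows $i$-ties, then $Z_{xy}\subseteq Z[p]\subseteq T_i$, which is (C2). Now let $x,y\in S_c$, and let $B\subseteq Z_x$ and $B'\subseteq Z_y$ be unions of blocks with $B+p=B'$ and $B'+q=B$. By the inclusion above, each $s\in Z_c$ has $s(x)\in B$ if and only if $s(y)\in B'$. So (C1) follows from Lemma~\ref{lem:criteria}(2).
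\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $\mA$ have bounded width. By Theorem~\ref{thm:known}, its model-complete core $\mA'$ is preserved by a good clone. Let $h\colon\mA\to\mA'$ be a homomorphism. Consider a $(2,3)$-minimal instance with non-empty constraints $R_c$, defined in $\mA$ by pp-formulas $\phi_c$. Let $Z_c$ be the union of the $G$-orbits that meet $h(R_c)$. Then $Z$ is a $(2,3)$-minimal system, and all tuples in $\bar Z_c$ satisfy $\phi_c$ in $\mA'$. By Proposition~\ref{prop:minimal} and Theorem~\ref{thm:coherent}, some assignment satisfies all $\phi_c$ in $\mA'$. A homomorphism $\mA'\to\mA$ maps it to a solution.
\end{proof}

\begin{cor}\label{cor:search}
If a finite-signature structure is preserved by a good clone, then one can decide in polynomial time whether an instance has a solution, and find one if it does.
\end{cor}
\begin{proof}
The usual propagation algorithm on orbits makes an instance $(2,3)$-minimal in polynomial time. It preserves the solutions, and the constraints stay invariant under the clone. By Proposition~\ref{prop:minimal} and Theorem~\ref{thm:coherent}, there is a solution if and only if no constraint becomes empty. Each orbit of pairs is invariant under the clone, too. So we can fix the orbits of all pairs of variables one after the other while keeping the instance satisfiable. This determines the orbit of a solution.
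\end{proof}

\subsection{The Case of Bounded Width}

Let $\mA$ be a finite-signature reduct of a unary structure, with bounded width. Homomorphisms preserve satisfied constraints, so every instance has the same optimum over $\mA$ and over its model-complete core $\mA'$. Assignments can also be translated efficiently. A homomorphism $e\colon\mA'\to\mA$ is injective. After composing it with a block-preserving injection of $A'$, we may assume that each unary predicate underlying $\mA$ is constant on the image of each block. The description of $\alpha$ then determines that of $e\circ\alpha$.

We may therefore assume that $\mA$ itself is preserved by a clone that is good for $\{U_1,\dots,U_n\}$. All implicit constants below depend only on $\mA$.

Let $I$ be an instance with $m$ constraints and $\opt(I)\geq1-\eps$, where $0<\eps\leq1/2$. For a constraint $c$, let $S_c$ be the set of its variables, let $O_c=A^{S_c}/G$, and let $R_c\subseteq O_c$ consist of the orbits that satisfy $c$. The size of $O_c$ is bounded by a constant. For $x\in S_c$ and $B\subseteq[n]$, let $[x\in B]$ be the set of orbits that place $x$ in a block $U_i$ with $i\in B$.

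\subsubsection*{The relaxation}
The semidefinite program has a probability distribution $\mu_c$ on $O_c$ for each constraint, and vectors $u_{x,i}$ and $v_{x,i}$ for each variable $x$ and $i\in[n]$. It minimises $\frac1m\sum_c\mu_c(O_c\setminus R_c)$ subject to
\begin{align*}
\langle u_{x,i},u_{y,j}\rangle&=\mu_c(x\in U_i\text{ and }y\in U_j),\\
\langle v_{x,i},v_{y,i}\rangle&=\mu_c(x\in U_i\text{ and }x=y)
\end{align*}
for all $c$, all (possibly equal) $x,y\in S_c$, and all $i,j\in[n]$.

The optimum is at most $\eps$. To see this, take an assignment $\alpha$ and orthonormal vectors $e_*$ and $e_a$ for $a\in A$. Put $u_{x,i}=e_*$ and $v_{x,i}=e_{\alpha(x)}$ if $\alpha(x)\in U_i$, and let both vectors be zero otherwise. Let $\mu_c$ be concentrated on the orbit of $\alpha|_{S_c}$.

Write $u_{x,B}=\sum_{i\in B}u_{x,i}$, so that $\|u_{x,B}\|^2=\mu_c([x\in B])$. A \emph{test} for $c$ is a triple $(w,w',\Delta)$ of one of the following two kinds, where $x,y\in S_c$:
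\begin{itemize}
\item $w=u_{x,B}$ and $w'=u_{y,B'}$ for some $B,B'\subseteq[n]$, and $\Delta$ is the symmetric difference of $[x\in B]$ and $[y\in B']$;
\item $w=v_{x,i}$ and $w'=v_{y,i}$ for an infinite block $U_i$, and $\Delta$ is the set of orbits in which the values of $x$ and $y$ are not related by $T_i$.
\end{itemize}
Each constraint has $O(1)$ tests. Expanding the inner products shows that every test satisfies
\begin{equation}\label{eq:test}
\mu_c(\Delta)\leq\|w-w'\|^2\leq2\mu_c(\Delta).
\end{equation}

\subsubsection*{The algorithm}
The random threshold and the levels below are as in~\cite{BK16}. The hash function is the one from~\cite{DIIM}.
\begin{enumerate}
\item If $I$ is satisfiable, return a solution. Otherwise $\eps\geq1/m$. Solve the semidefinite program up to an additive error of $1/m$ in the objective. Let $\eta$ be the maximum of $1/m$ and the value obtained, so that $\eta\leq2\eps$. Put $L=1+\lfloor\frac12\log_2(1/\eta)\rfloor$.
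\item Independently choose $\tau$ uniformly from $\{2^{-1},\dots,2^{-L}\}$, a standard Gaussian vector $g$, and $\sigma$ uniformly from $[0,1)$. Define the \emph{hash} and the \emph{level} of a vector $w$ by
\[h(w)=\big\lfloor\langle g,w\rangle/\sqrt\tau+\sigma\big\rfloor,\qquad \lambda(w)=\big\lfloor2\|w\|^2/\tau+\sigma\big\rfloor.\]
\item Let $H_c=\{o\in O_c\mid\mu_c(o)\geq\tau\}$ and $\rho_c=\mu_c(O_c\setminus H_c)$. \emph{Keep} the constraint $c$ if
\begin{itemize}
\item[(K1)] $H_c\subseteq R_c$;
\item[(K2)] $\rho_c<\tau/4$;
\item[(K3)] for every test, $h(w)=h(w')$ if and only if $\Delta\cap H_c=\emptyset$;
\item[(K4)] $\lambda(w)=\lambda(w')$ for every test of the first kind with $\Delta\cap H_c=\emptyset$.
\end{itemize}
\item Use Corollary~\ref{cor:search} to return an assignment that satisfies all kept constraints.
\end{enumerate}

\begin{lem}\label{lem:kept}
The kept constraints always have a common solution.
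\end{lem}
\begin{proof}
For each kept constraint $c$, let $Z_c$ be the union of the orbits in $H_c$. By (K2), this set is non-empty, and its projection to $x$ consists of the blocks $U_i$ with $\|u_{x,i}\|^2\geq\tau/2$. This does not depend on $c$, so $Z$ is a system. By (K1), all tuples in $\bar Z_c$ satisfy $c$. In view of Theorem~\ref{thm:coherent}, it remains to show that $Z$ is coherent.

By (K3), variables $x,y\in S_c$ are $i$-tied in $Z_c$ if and only if $h(v_{x,i})=h(v_{y,i})$. This gives (C2).

For (C1), identify subsets of $Z_x/G$ with subsets of $[n]$. Suppose that $B'=B+(x,c,y)$. Then
\[[x\in B]\cap H_c\subseteq[y\in B']\cap H_c.\]
If equality holds, then $u_{x,B}$ and $u_{y,B'}$ have the same hash and the same level, by (K3) and (K4). If the inclusion is strict, then $\|u_{y,B'}\|^2-\|u_{x,B}\|^2\geq\tau-\rho_c>3\tau/4$, so the level strictly increases.

Now let $B\subseteq Z_x/G$ and $B'\subseteq Z_y/G$ satisfy $B+p=B'$ and $B'+q=B$. Along $p+q$ the level never decreases, and it returns to its initial value. So all the inclusions along the way are equalities, and $h(u_{x,B})=h(u_{y,B'})$. If $x,y$ lie in the scope of a kept constraint $c$, then (K3) gives $[x\in B]\cap H_c=[y\in B']\cap H_c$. Thus Lemma~\ref{lem:criteria}(2) applies.
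\end{proof}

\begin{lem}\label{lem:loss}
The expected fraction of constraints that are not kept is $O(1/\log(1/\eps))$.
\end{lem}
\begin{proof}
If (K1) fails for $c$, then $\mu_c(O_c\setminus R_c)\geq\tau\geq\sqrt\eta/2$. By Markov's inequality, this happens for at most a $2\sqrt\eta$ fraction of the constraints.

For the other conditions, fix $c$ and $\tau$. Let $\psi(t)=\min(\sqrt t,1/\sqrt t)$, with $\psi(0)=0$, and put
\[\Psi=\sum_{o\in O_c}\psi(\mu_c(o)/\tau).\]
Summing over the orbits outside $H_c$ shows that $\rho_c/\tau\leq\Psi$ and $\sqrt{\rho_c/\tau}\leq\Psi$. In particular, (K2) can only fail if $4\Psi\geq1$.

Consider a test with $\Delta\cap H_c=\emptyset$, so that $\mu_c(\Delta)\leq\rho_c$. For real numbers $a,b$, the probability that $\lfloor a+\sigma\rfloor\neq\lfloor b+\sigma\rfloor$ is at most $|a-b|$. By~\eqref{eq:test},
\[\Pr[h(w)\neq h(w')]\leq\frac{\mathrm E\,|\langle g,w-w'\rangle|}{\sqrt\tau}\leq\frac{\|w-w'\|}{\sqrt\tau}\leq\sqrt2\,\Psi.\]
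If the test is of the first kind, then $\|w\|^2$ and $\|w'\|^2$ differ by at most $\rho_c$. Hence $\Pr[\lambda(w)\neq\lambda(w')]\leq2\Psi$.

Now consider a test with some $o\in\Delta\cap H_c$. The standard Gaussian density is less than $1/2$, so
\[\Pr[h(w)=h(w')]\leq\Pr\big[|\langle g,w-w'\rangle|<\sqrt\tau\big]\leq\frac{\sqrt\tau}{\|w-w'\|}\leq\sqrt{\frac{\tau}{\mu_c(o)}}\leq\Psi.\]

Given $\tau$, the probability that one of (K2)--(K4) fails is therefore $O(\Psi)$. For every $t\geq0$ we have $\sum_{k\in\mZ}\psi(2^kt)\leq2/(1-2^{-1/2})<7$. So the average of $\Psi$ over the $L$ values of $\tau$ is at most $7|O_c|/L$. The total expected fraction is $O(\sqrt\eta+1/L)$, and the statement follows from $\eta\leq2\eps$.
\end{proof}

As is customary, we have described the algorithm in exact real arithmetic. Since $\tau\geq1/(2\sqrt m)$, it is enough to satisfy the equations and compute the inner products up to a small constant multiple of $m^{-3}$. Such errors fit into the slack left by (K2) in Lemma~\ref{lem:kept}, and they add $O(1/m)=O(\eps)$ to the bound in Lemma~\ref{lem:loss}.

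\subsection{The Case of Unbounded Width}

The usual reduction along a pp-construction removes equality atoms by identifying variables. This does not preserve almost satisfiability, since one wrong constraint may cause an identification that affects many others; see~\cite{DK,BCGPZ}. For $\mL_p$, all identifications can be made before looking at the constraints.

\begin{prop}\label{prop:hard}
If $\mA$ pp-constructs $\mL_p$, then $\Csp(\mA)$ has a hard gap.
\end{prop}
\begin{proof}
We use two gadget reductions. Each replaces a constraint by at least one and at most a constant number of constraints, and changes the minimum number of violated constraints by at most a constant factor. Such reductions preserve hard gaps.

H\aa stad~\cite{Hastad} proved that, for systems of linear equations over $\mZ_p$ with three variables each, it is NP-hard to distinguish optimum at least $1-\eps$ from optimum at most $1/p+\eps$, for every small $\eps>0$. The atom $L_0(x,y,z)$ expresses $z=x+y$, and $L_b(x,x,x)$ expresses $x=b$. So each equation can be written with boundedly many auxiliary variables and atoms over $\mL_p$, none of them an equality atom. Hence $\Csp(\mL_p)$ has a hard gap.

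Let the pp-construction be given by formulas $\phi_b(X,Y,Z)$, where $X,Y,Z$ are $d$-tuples of variables, and by homomorphisms $(h_1,\dots,h_d)\colon\mZ_p\to A^d$ and $g\colon A^d\to\mZ_p$. By substitution, we may assume that the equality atoms of $\phi_b$ only involve free variables. We may also assume that $\phi_b$ contains a relational atom, by adding a satisfiable one on new quantified variables. (Some relation of $\mA$ is non-empty, since otherwise $\mA$ and $\mL_p$ would have constant endomorphisms.)

Any two coordinates of $L_b$ take all pairs of values. So an equality atom inside one of the three tuples, such as $X_i=X_j$, implies $h_i=h_j$. An equality atom between two of the tuples, such as $X_i=Y_j$, implies that $h_i$ and $h_j$ are the same constant map.

Take an instance of $\Csp(\mL_p)$. For each variable $x$ and each $i\in[d]$ create a variable $x^i$. Identify $x^i$ with $y^j$ if $h_i=h_j$ and either $x=y$ or $h_i$ is constant. Put $\bar x=(x^1,\dots,x^d)$. Then every equality atom of $\phi_b(\bar x,\bar y,\bar z)$ has the same variable on both sides. Replace each constraint $L_b(x,y,z)$ by the relational atoms of $\phi_b(\bar x,\bar y,\bar z)$, with fresh copies of the quantified variables.

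An assignment $\alpha$ for the old instance gives a well-defined assignment $x^i\mapsto h_i(\alpha(x))$. It extends so as to satisfy the gadgets of all constraints that $\alpha$ satisfies. Conversely, an assignment $\beta$ for the new instance gives the assignment $x\mapsto g(\beta(\bar x))$. It satisfies every constraint whose gadget is fully satisfied by $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mA$ has bounded width, then Lemmas~\ref{lem:kept} and~\ref{lem:loss} show that the algorithm above is robust with the stated loss. Suppose that $\mA$ does not have bounded width. The proof of Theorem~\ref{thm:width} shows that item~(1) of Theorem~\ref{thm:known} implies relational width $(2,3)$. So item~(2) holds, and Proposition~\ref{prop:hard} applies.
\end{proof}

\section{Unstable Structures}\label{sect:unstable}

Over a unary structure, it costs nothing if two variables that share no constraint receive the same value. Over the random graph this is false: the constraints $E(x,y)$ and $N(x',y)$ together force $x\neq x'$. Thus $2t$ constraints can force $t^2$ disequalities, and we can use them to demand that all classes of equal variables be small.

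In an edge-weighted graph, let $\mu(S)$ be the probability that a random edge, with a random orientation, starts in the vertex set $S$. The \emph{expansion} of $S$ is the conditional probability that such an edge ends outside $S$. The \emph{Small-Set Expansion Hypothesis} (SSEH)~\cite{RS} says that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish whether some set of measure $\delta$ has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$. It implies the Unique Games Conjecture~\cite{RS}.

\begin{thm}[Consequence of Theorem~3.5 in~\cite{RST}]\label{thm:sse}
Assume SSEH. For every $\eps>0$ there is a $\theta\in(0,1/4)$ such that, for all sufficiently large integers $q$, it is NP-hard to distinguish between the following properties of a weighted graph.
\begin{itemize}
\item[(Yes)] The vertices can be partitioned into $q$ sets, each of measure $1/q$ and expansion at most $\eps$.
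\item[(No)] Every set $S$ with $\theta\leq\mu(S)\leq2\theta$ has expansion at least $1/2$.
\end{itemize}
\end{thm}

In the cited theorem, the lower bound in the second case is $\Phi(\mu(S))-\gamma/\mu(S)$. Here $q$ and $\gamma>0$ are arbitrary, and $\Phi$ is a Gaussian expansion profile that only depends on $\eps$ and tends to $1$ at $0$. To get the form above, choose $\theta$ such that $\Phi\geq3/4$ on $(0,2\theta]$, and put $\gamma=\theta/4$.

\begin{prop}\label{prop:ip}
Let $E$ and $N$ be disjoint binary relations on $A$. Suppose that for all finite sets $X,Y$ and all $M\subseteq X\times Y$ there are $a_x,b_y\in A$ such that $(a_x,b_y)$ lies in $E$ if $(x,y)\in M$ and in $N$ otherwise. Assuming SSEH, $\Csp(A;=,E,N)$ has a hard gap.
\end{prop}
\begin{proof}
Given a small $\eps>0$, take $\theta$ from Theorem~\ref{thm:sse}, an integer $t\geq16/\theta^2$, and a sufficiently large $q\geq t/\eps$. Consider a weighted graph with vertex set $X$. We build a weighted instance of polynomial size. Its variables are the elements of $X$ and a variable $y_{u,v}$ for all $u,v\in X^t$. The weight of a constraint is the probability that it is produced by the following experiment.
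\begin{itemize}
\item With probability $1/2$, pick a random edge $xx'$ and output $x=x'$.
\item Otherwise, pick $u_1,\dots,u_t,v_1,\dots,v_t$ independently according to $\mu$. Output one of the $2t$ constraints $E(u_j,y_{u,v})$ and $N(v_j,y_{u,v})$, for $j\in[t]$, uniformly at random.
\end{itemize}

In the case (Yes), give all vertices of a part the same value. By the hypothesis, we can choose these values and those of the $y_{u,v}$ such that the parts that meet $u$ are $E$-related to $y_{u,v}$, and the other parts are $N$-related to it. A constraint $N(v_j,y_{u,v})$ fails only if the part of $v_j$ meets $u$, which has probability at most $t/q\leq\eps$. An equality constraint fails with probability at most $\eps$. So the violated weight is at most $\eps$.

In the case (No), consider any assignment and partition $X$ into classes of equal value. Call a class \emph{large} if its measure is at least $\theta$, and \emph{small} otherwise.

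Suppose that the small classes have total measure at least $1/2$. Merge them greedily into disjoint sets with measures in $[\theta,2\theta]$, leaving out measure less than $\theta$. These sets cover measure at least $1/4$. A random edge therefore starts in one of them and leaves it with probability at least $1/8$. The violated weight is at least $1/16$.

Otherwise the large classes have total measure at least $1/2$, and there are at most $1/\theta$ of them. By Chebyshev's inequality, a large class $K$ contains fewer than $t\mu(K)/2$ entries of $u$ with probability at most $4/(t\theta)$, and the same holds for $v$. So with probability at least $1-8/(t\theta^2)\geq1/2$, every large class $K$ contains at least $t\mu(K)/2$ entries of both tuples. Fix such $u,v$. Since $E$ and $N$ are disjoint, either all $E$-constraints or all $N$-constraints between $K$ and $y_{u,v}$ fail. Summing over $K$, at least $t/4$ of the $2t$ constraints on $y_{u,v}$ fail. The violated weight is at least $\frac12\cdot\frac12\cdot\frac18=\frac1{32}$.

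Finally, approximate the weights by polynomially bounded multiplicities, with total error at most $\eps$. As $\eps$ was arbitrarily small, we get a hard gap with $\delta=1/40$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
(1) The random graph satisfies the hypothesis of Proposition~\ref{prop:ip}. An instance is unsatisfiable if and only if, after contracting the equality constraints, it has an $E$-loop, an $N$-loop, or an unordered pair that carries both $E$ and $N$. A Datalog program can detect this.

(2) By Shelah's theorem~\cite[Theorem~II.4.7]{Shelah}, an unstable theory has the independence property or the strict order property.

In the first case, there is a formula $\phi(x,y)$, with tuples $x$ and $y$, that realises every finite bipartite graph in $\mB$. Let $d=|x|+|y|$. On $B^d$, let $E((a,b),(a',b'))$ hold if and only if $\phi(a,b')$ holds, and let $N$ be the complement of $E$. Then Proposition~\ref{prop:ip} applies to $(B^d;=,E,N)$. The relation $E$ realises every finite digraph, with loops allowed. So an instance is unsatisfiable if and only if, after contracting the equality constraints, some ordered pair carries both $E$ and $N$. This is again a Datalog condition.

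In the second case, some $B^d$ carries a definable strict partial order $\prec$ with arbitrarily long finite chains. A set of constraints over $(B^d;\prec)$ is satisfiable if and only if it contains no directed cycle. So this structure has bounded width, and its optimisation problem is Maximum Acyclic Subgraph. Under the Unique Games Conjecture, and hence under SSEH, it is NP-hard to distinguish optimum at least $1-\eps$ from optimum at most $1/2+\eps$ for this problem, for every small $\eps>0$~\cite{GHMRC}.
\end{proof}

The structure in item~(1) satisfies the Datalog condition of Bodirsky and Mottet~\cite[Theorem~4.10]{BM}. Indeed, an embedding of a strong power of the random graph into the random graph is a canonical polymorphism of $(V;=,E,N)$. On orbits of pairs it acts as the maximum, where the orbits are ordered as $=$, $E$, $N$. So under SSEH, canonical WNUs modulo endomorphisms do not by themselves exclude a hard gap.

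\section{Future Work}

Theorem~\ref{thm:unstable} suggests that stability is the exact dividing line. We conjecture that every finite-signature structure of bounded width that is interpretable in a stable homogeneous structure with a finite relational signature has a robust algorithm. We have proved this only for reducts of unary structures. The vectors $v_{x,i}$ have analogues for arbitrary definable equivalence relations, but our proof also needs canonical polymorphisms, which are not available in that generality.

Within the class of reducts of unary structures, it remains to determine which structures admit a loss that is polynomial in $\eps$. We would also like to know whether the hard gap for the random graph follows from the Unique Games Conjecture, or whether it is equivalent to the Small-Set Expansion Hypothesis.

\end{document}
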